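\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\tr}{\mathsf T}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Projections Along Chords and the Approximation of\\ Mixed Integer Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Del Pia recently proved that a mixed integer quadratic program with a fixed number of integer variables and a fixed number of negative eigenvalues can be $\epsilon$-approximated on a Turing machine in time polynomial in the input size and in $1/\epsilon$.
We give a short proof of this theorem by induction on the number of negative eigenvalues.
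We cut each parity class of the feasible region into slabs, and on each slab we compose the objective function with a projection along a chord between two feasible points.
This removes a negative eigenvalue, and it changes the objective function by only a small fraction of its range.
The base of the induction is the known algorithm for the convex case.
The proof needs no eigenvalue approximation, simultaneous diagonalization, ellipsoid rounding, or flatness argument.
\end{abstract}

\section{Introduction}

We study the mixed integer quadratic program
\begin{align}
\label{MIQP}
\tag{MIQP}
\begin{split}
\min & \quad f(x) := x^\tr H x + h^\tr x + h_0 \\
\text{s.t.} & \quad Wx \le w \\
& \quad x \in \Z^p \times \R^{n-p},
\end{split}
\end{align}
where all data are rational and $H$ is symmetric.
We call $H$ the \emph{Hessian} of $f$, and we write $k_-$ for its number of negative eigenvalues, counted with multiplicity.
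The feasible region is denoted by $\cS$, and \emph{size} always means binary encoding length, as in~\cite{Sch86}.
For fixed $p$, the convex case $k_-=0$ is solvable in polynomial time~\cite{dP25}, whereas the case $k_-=1$ is NP-hard even without integer variables~\cite{PV91}.

For $\cS \neq \emptyset$, let $f_{\inf}$ and $f_{\sup}$ be the infimum and the supremum of $f$ on $\cS$, and call $\Delta := f_{\sup}-f_{\inf} \in [0,+\infty]$ the \emph{range} of $f$ on $\cS$.
Given $\epsilon \in (0,1]$, a point $x^\diamond \in \cS$ is an \emph{$\epsilon$-approximate solution} if
$$
f(x^\diamond) - f_{\inf} \le \epsilon \Delta.
$$
This is the definition used in~\cite{dP26}; as there, every feasible point qualifies when $\Delta = +\infty$.
Our purpose is to give a simple proof of the main result of that paper.

\begin{theorem}[Approximation algorithm for Problem~\ref{MIQP}; Del Pia~\cite{dP26}]
\label{th main}
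Fix $p$ and $k_-$.
Given an instance of Problem~\ref{MIQP} and a rational $\epsilon \in (0,1]$, a Turing machine can find an $\epsilon$-approximate solution, or correctly report infeasibility, in time polynomial in the size of the instance, the size of $\epsilon$, and $1/\epsilon$.
\end{theorem}

The polyhedron $\{x : Wx \le w\}$ may be unbounded or lower-dimensional, and $n$ and the rank of $H$ are arbitrary.
The statement in~\cite{dP26} also assumes that $f$ is bounded below on $\cS$.
We leave this assumption out for the sake of the induction; when it fails, the theorem only asks for a feasible point.

\medskip
\noindent
\textbf{Related work. \ }
For $p=0$ and fixed $k_-$, Vavasis designed approximation algorithms for concave~\cite{Vav92c} and for indefinite~\cite{Vav92i} objective functions.
The second of these uses a change of basis that is irrational in general.
For fixed $p$, Del Pia treated concave objective functions of fixed rank in~\cite{dP18}, all objective functions of fixed rank in~\cite{dP23}, and the general case in~\cite{dP26}, which contains the only earlier proof of Theorem~\ref{th main} that we know.
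Other recent results concern different classes of instances.
Hildebrand~\cite{Hil26} gave a short proof of an approximation scheme for polynomial objective functions when $n$ is fixed.
For exact algorithms in fixed dimension and for two-stage problems, see~\cite{AH26,dP26b} and the references there.

\medskip
\noindent
\textbf{The main obstacle. \ }
The algorithms of~\cite{Vav92i,dP26} write $f$ as a convex function minus $k_-$ squares, and replace each square by its secants on a mesh.
Gaussian elimination provides a rational decomposition of this kind.
However, its two parts may nearly cancel, and then the error of the secants is large compared with $\Delta$.

\begin{example}
\label{ex}
Let $f(x) := x_1^2-x_2^2$ and $\cS := [-1,1]^2$, so that $\Delta = 2$.
For every positive integer $M$,
$$
f(x) = \frac{\big((M+1)x_1 - Mx_2\big)^2}{2M+1} - \frac{(a^\tr x)^2}{2M+1},
\qquad \text{where } a^\tr x := Mx_1-(M+1)x_2.
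$$
Cut $\cS$ into $N$ slabs of equal width, orthogonal to $a$.
On each slab, the secant of the concave term has maximum error $(2M+1)/N^2$, which is unbounded as $M$ grows.
\end{example}

The proof in~\cite{dP26} prevents such cancellation by computing a good decomposition.
It rounds the polyhedron with an ellipsoid, nearly diagonalizes the Hessian with rational Jacobi rotations, and uses eigenvalue gap and perturbation bounds to keep the inertia.
It then needs a lower bound on $\Delta$, and where none is found it branches along a flat direction.

\medskip
\noindent
\textbf{Our approach. \ }
We do not split $f$ into a convex and a concave part.
Take \emph{any} vector $v$ with $v^\tr Hv<0$, and let $a := Hv$.
The restriction of $f$ to a hyperplane $a^\tr x = \beta$ has fewer negative eigenvalues than $f$.
Hence so does $f \circ \pi$, for every affine projection $\pi$ onto this hyperplane, and we are free to choose the direction of $\pi$.

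Suppose first that $\cS$ is a polytope.
We project along the chord $z-y$, where $y$ minimizes and $z$ maximizes $a^\tr x$ on $\cS$.
If $\cS$ is cut into $N$ slabs of equal width, then projecting a slab onto one of its bounding hyperplanes moves each point by at most a fraction $1/N$ of the chord.
The first and second derivatives of $f$ along the chord are fixed linear combinations of differences of values of $f$ at feasible points.
So the projection changes $f$ by $O(\Delta/N)$, however badly $v$ was chosen.
In Example~\ref{ex}, the chord is $(2,-2)$, and the error on the same $N$ slabs is at most $8/N$ for every $M$.
The argument only requires that midpoints be feasible, so with integer variables we apply it to each of the $2^p$ parity classes.

Several ingredients come from earlier work.
Cutting the interval of values of a linear form into equal parts is the mesh technique of~\cite{Vav92c,Vav92i}.
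Midpoints of points of equal parity are used to bound $\Delta$ from below in~\cite{dP23,dP26}; see also~\cite{dP18}.
Lemma~\ref{lem inertia} is standard linear algebra.
Lemma~\ref{lem chord} is an elementary relative of Markov's inequality for polynomials, which Hildebrand~\cite{Hil26} applies along progressions of feasible points.
The step that we believe to be new is the projection along an extreme chord, in place of linear underestimation.

Besides linear programming, we use two published algorithms, both of which are also subroutines in~\cite{dP26}: the one for the convex case, and symmetric Gaussian elimination.
We use no result proved in~\cite{dP26}.
As by-products, the number of subproblems is bounded independently of $n$, and the degree of the polynomial in Theorem~\ref{th main} does not depend on $p$.
On the other hand, our number of subproblems grows like $\epsilon^{-k_-}$, compared with $\epsilon^{-k_-/2}$ in~\cite{dP26}.

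\medskip
\noindent
\textbf{Organization of the paper. \ }
Section~\ref{sec projections} proves the two facts that we need about projections.
Section~\ref{sec algorithm} combines them to remove one negative eigenvalue, and deduces Theorem~\ref{th main}.

\section{Projections along chords}
\label{sec projections}

Let $a,d \in \R^n$ satisfy $a^\tr d = 1$, and let $\beta \in \R$.
The projection along $d$ onto the hyperplane $a^\tr x = \beta$ sends $x$ to $x - (a^\tr x - \beta)d$.
Composing $f$ with it gives the quadratic function
\begin{equation}
\label{eq projected}
f_{d,\beta}(x) := f\big(x - (a^\tr x - \beta)d\big).
\end{equation}

\subsection{The effect on the Hessian}

Recall that the number of negative eigenvalues of a symmetric matrix is the maximum dimension of a subspace on which it is negative definite.

\begin{lemma}
\label{lem inertia}
Let $v \in \R^n$ satisfy $v^\tr Hv<0$, and let $a := Hv$.
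For every $d$ with $a^\tr d = 1$ and every $\beta$, the Hessian of $f_{d,\beta}$ has at most $k_- - 1$ negative eigenvalues.
\end{lemma}

\begin{proof}
The Hessian is $P^\tr HP$, where $P := I - da^\tr$.
Let $U$ be a subspace on which it is negative definite.
Since $v^\tr HP = a^\tr P = 0$, every nonzero pair $(u,t) \in U \times \R$ satisfies
$$
(Pu+tv)^\tr H (Pu+tv) = u^\tr P^\tr HPu + t^2\, v^\tr Hv < 0.
$$
Thus the linear map $(u,t) \mapsto Pu+tv$ is injective on $U \times \R$, and $H$ is negative definite on its image.
Hence $\dim U + 1 \le k_-$.
\end{proof}

\subsection{The effect on the objective value}

The feasible region is the union of its $2^p$ \emph{parity classes}
$$
\cS_r := \{x \in \cS : x_i \equiv r_i \ (\mathrm{mod}\ 2) \text{ for } i=1,\dots,p\},
\qquad r \in \{0,1\}^p \times \{0\}^{n-p}.
$$
The midpoint of two points of the same class lies in $\cS$, because it satisfies $Wx \le w$ and its first $p$ coordinates are integers.

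\begin{lemma}[Moving parallel to a chord]
\label{lem chord}
Let $x,y,z$ belong to the same parity class, and assume that $\Delta$ is finite.
Then, for every $s \in [0,1]$,
$$
\big| f\big(x+s(y-z)\big) - f(x) \big| \le 9 s \Delta.
$$
\end{lemma}

\begin{proof}
A polynomial $q(t) = q_0+q_1t+q_2t^2$ satisfies
$$
q_1 = 4q(\tfrac12) - 3q(0) - q(1), \qquad q_2 = 2q(0)+2q(1)-4q(\tfrac12).
$$
Apply the first identity to $f(x+t(y-x))$ and to $f(x+t(z-x))$, and subtract.
Apply the second to $f(z+t(y-z))$.
This gives
\begin{align*}
\nabla f(x)^\tr (y-z) & = 4\Big[f\big(\tfrac{x+y}2\big) - f\big(\tfrac{x+z}2\big)\Big] - \Big[f(y)-f(z)\Big], \\
(y-z)^\tr H (y-z) & = 2\Big[f(y) - f\big(\tfrac{y+z}2\big)\Big] + 2\Big[f(z) - f\big(\tfrac{y+z}2\big)\Big].
\end{align*}
All points on the right lie in $\cS$, so each square bracket is at most $\Delta$ in absolute value.
Therefore
\[
\big| f\big(x+s(y-z)\big) - f(x) \big|
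= \big| s\, \nabla f(x)^\tr (y-z) + s^2 (y-z)^\tr H (y-z) \big|
\le 5s\Delta + 4s^2\Delta \le 9s\Delta. \qedhere
\]
\end{proof}

Note that the point $x+s(y-z)$ need not be feasible.

\section{The approximation algorithm}
\label{sec algorithm}

\subsection{Auxiliary results}

We now state the two published results that we use.
The first solves the convex case.
It is due to Kozlov, Tarasov, and Khachiyan~\cite{KTK79} for $p=0$, and to Lenstra~\cite{Len83} for $H=0$.

\begin{lemma}[Theorem~1.3 in~\cite{dP25}; Theorem~3 in the arXiv version]
\label{lem convex}
Given an instance of Problem~\ref{MIQP} with $H$ positive semidefinite, one can determine whether it is infeasible, unbounded, or has an optimal solution, and in the last case compute one.
The running time is at most a function of $p$ times a polynomial in the size of the instance.
\end{lemma}

\begin{lemma}[Symmetric Gaussian elimination; \cite{DK77}, Theorem~3 in~\cite{dP23}]
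\label{lem Gauss}
Given a symmetric $H \in \Q^{n \times n}$, one can compute in polynomial time a nonsingular $L \in \Q^{n \times n}$ for which $L^\tr HL$ is diagonal.
\end{lemma}

If $L^\tr HL$ has no negative entry, then $H$ is positive semidefinite.
Otherwise, some column $v$ of $L$ satisfies $v^\tr Hv<0$.
This is our only use of Lemma~\ref{lem Gauss}.

\subsection{Removing one negative eigenvalue}

A \emph{subproblem} is a problem $\min\{g(x) : x \in \cT\}$, written $(g,\cT)$, in which $g$ is a rational quadratic function and $\cT$ is either $\cS$ or the intersection of a parity class $\cS_r$ with a rational polyhedron.
In the second case, the substitution $x = 2x'+r$ turns the parity condition into $x' \in \Z^p \times \R^{n-p}$.
It preserves objective values and multiplies the Hessian by $4$.
Thus we may regard every subproblem as an instance of Problem~\ref{MIQP} with $p$ integer variables, and with as many negative eigenvalues as the Hessian of $g$.

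\begin{proposition}[Removing one negative eigenvalue]
\label{prop step}
Given an instance of Problem~\ref{MIQP} with $k_- \ge 1$ and a positive integer $N$, one can compute a list of at most $2^pN$ subproblems $(g,\cT)$ such that:
\begin{itemize}
\item[(i)] the union of the sets $\cT$ is $\cS$;
\item[(ii)] the Hessian of each $g$ has at most $k_- - 1$ negative eigenvalues;
\item[(iii)] if $\cS \ne \emptyset$ and $\Delta$ is finite, then $|g(x)-f(x)| \le 9\Delta/N$ for each $(g,\cT)$ and each $x \in \cT$.
\end{itemize}
For fixed $p$, each subproblem has size polynomial in the size of the instance and $\log N$, and the list is computed in time polynomial in the size of the instance and $N$.
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem Gauss} to find $v \in \Q^n$ with $v^\tr Hv<0$, and let $a := Hv$.
Every $g$ in the list will have the form~\eqref{eq projected} for this $a$, so (ii) follows from Lemma~\ref{lem inertia}.
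By solving two linear programs, we look for $d \in \Q^n$ with $a^\tr d = 1$ such that $Wd \le 0$ or $Wd \ge 0$.

\smallskip
\noindent
\textbf{Case 1: Such a vector $d$ exists.}
We return the single subproblem $(f_{d,0},\cS)$, so (i) holds.
Some nonzero multiple $d'$ of $d$ is an integer vector with $Wd' \le 0$.
For $x \in \cS$, the points $x+d', x+2d', \dots$ are then all feasible.
If $\Delta$ is finite, the polynomial $t \mapsto f(x+td)$ is thus bounded on an unbounded subset of $\R$, and so it is constant.
Hence $f_{d,0}(x) = f(x)$, which gives (iii).

\smallskip
\noindent
\textbf{Case 2: No such vector exists.}
Now $Wu \le 0$ implies $a^\tr u = 0$, so $a^\tr x$ is bounded above and below on $\{x : Wx \le w\}$.
We treat each parity class $\cS_r$ separately.
Applying Lemma~\ref{lem convex} to the subproblems $(\pm a^\tr x, \cS_r)$, we either learn that $\cS_r$ is empty and discard it, or obtain a minimizer $y$ and a maximizer $z$ of $a^\tr x$ on $\cS_r$.
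Let
$$
\omega := a^\tr(z-y), \qquad
\beta_j := a^\tr y + \frac{j\omega}{N} \quad (j = 0,\dots,N), \qquad
d := \begin{cases} (z-y)/\omega & \text{if } \omega>0, \\ v/(v^\tr Hv) & \text{if } \omega = 0. \end{cases}
$$
In both cases $a^\tr d = 1$.
For $j = 0,\dots,N-1$, we add to the list the subproblem $(f_{d,\beta_j},\cT_j)$, where
$$
\cT_j := \{x \in \cS_r : \beta_j \le a^\tr x \le \beta_{j+1}\}.
$$
The union of these $N$ sets is $\cS_r$, which gives (i).
For $x \in \cT_j$ we have
$$
x - (a^\tr x - \beta_j)d = x + s(y-z) \qquad \text{for some } s \in [0,1/N],
$$
namely $s = (a^\tr x - \beta_j)/\omega$ if $\omega>0$, and $s=0$ if $\omega = 0$.
Since $x,y,z \in \cS_r$, Lemma~\ref{lem chord} gives (iii).

\smallskip
\noindent
\textbf{Running time.}
We use Lemma~\ref{lem Gauss} once, linear programming twice, and Lemma~\ref{lem convex} at most $2^{p+1}$ times.
For fixed $p$ this takes time polynomial in the size of the instance, so the vectors $a,y,z,d$ have polynomial size.
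Each subproblem is then obtained from these vectors, $r$, $j/N$, and the input by a constant number of matrix operations.
\end{proof}

\subsection{Proof of Theorem~\ref{th main}}

\begin{proof}
We describe a recursive algorithm and prove it correct by induction on $k_-$.

\smallskip
\noindent
\textbf{The algorithm.}
Test with Lemma~\ref{lem Gauss} whether $H$ is positive semidefinite.
If it is, apply Lemma~\ref{lem convex}, and report infeasibility or return an optimal solution.
If the instance turns out to be unbounded, return any feasible point, found by applying Lemma~\ref{lem convex} with the zero objective function.

If $H$ is not positive semidefinite, apply Proposition~\ref{prop step} with $N := \lceil 54/\epsilon \rceil$, and run the algorithm on each subproblem with tolerance $\epsilon/2$.
If no subproblem yields a point, report infeasibility.
Otherwise, among the points obtained, return a point $x^\diamond$ with the smallest value of $f$.

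\smallskip
\noindent
\textbf{Approximation guarantee.}
The output is correct if $k_-=0$, so let $k_- \ge 1$.
By (ii) and the induction hypothesis, all recursive calls are correct.
By (i), the algorithm reports infeasibility if $\cS = \emptyset$, and otherwise returns a point of $\cS$.
It remains to consider the case where $\cS \neq \emptyset$ and $\Delta$ is finite.

Let $x \in \cS$.
Choose a subproblem $(g,\cT)$ in the list with $x \in \cT$, and let $\bar x \in \cT$ be the point obtained from it.
By (iii), we have $|g-f| \le \epsilon\Delta/6$ on $\cT$.
In particular, the range of $g$ on $\cT$ is at most $\Delta + \epsilon\Delta/3 \le 4\Delta/3$.
Since $\bar x$ is an $\epsilon/2$-approximate solution to $(g,\cT)$,
$$
f(x^\diamond) \le f(\bar x)
\le g(\bar x) + \frac{\epsilon\Delta}{6}
\le g(x) + \frac{\epsilon}{2}\cdot\frac{4\Delta}{3} + \frac{\epsilon\Delta}{6}
\le f(x) + \epsilon\Delta.
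$$
Taking the infimum over $x \in \cS$ shows that $x^\diamond$ is an $\epsilon$-approximate solution.

\smallskip
\noindent
\textbf{Running time.}
By (ii), the recursion has depth at most $k_-$.
A call at depth $i<k_-$ has tolerance $\epsilon/2^i$, so the number of recursive calls that it makes is at most
$$
2^p \lceil 54 \cdot 2^i/\epsilon \rceil \le 2^{p+k_-+5}/\epsilon.
$$
Hence there are at most $2\,(2^{p+k_-+5}/\epsilon)^{k_-}$ calls in total.
By Proposition~\ref{prop step}, the size of each instance is polynomial in the size of its parent and the size of $\epsilon$.
The depth is fixed, so all instances have size polynomial in the size of the input.
Each call, apart from its recursive calls, therefore takes time polynomial in the size of the input instance, the size of $\epsilon$, and $1/\epsilon$, and the theorem follows.
Finally, $p$ enters the bound of Lemma~\ref{lem convex} and the number of calls only through constant factors, so the degree of the resulting polynomial depends only on $k_-$.
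\end{proof}

\end{document}
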